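# Optimal Convergence Rate of the $K$-Step Maximum Likelihood Estimate without a No-Bias Condition

Claude

*Autonomous unpublished manuscript*

*Abstract:* The $K$-step maximum likelihood estimate (MLE) in a semiparametric model applies Newton's method to numerical derivatives of the profile likelihood. It has been studied as an approximation to the MLE, under no-bias conditions that make the MLE efficient. We show that, with wide steps and differences of high order, it needs no such condition. Suppose that the nuisance parameter can be fitted at rate $n^{-r}$ when the parameter of interest is held fixed, and that the population profile is smooth of order $p$. From any start that converges at a polynomial rate, a bounded number of profile likelihood values then give an estimate that equals the efficient linear term up to $O_P(n^{-2r(p-1)/p})$. We prove that no estimate can guarantee a smaller remainder. Thus these assumptions guarantee efficient estimation exactly when $r>p/(4p-4)$. The MLE itself may converge only at rate $n^{-r}$, however large $p$ is. In current status linear regression we obtain an efficient estimate from the maximized values of ordinary isotonic likelihoods.

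*Key words and phrases:* $K$-step estimate, lower bound, no-bias condition, numerical differentiation, profile likelihood, semiparametric efficiency.

## 1. Introduction

Consider an i.i.d. sample $X_1,\ldots,X_n$ from $P=P_{\theta_0,\eta_0}$, in a model with Euclidean parameter $\theta\in\Theta\subset\mathbb R^d$ and nuisance parameter $\eta\in\mathcal H$. The efficient score $\tilde\ell_0$ is often hard to derive and harder to estimate. The profile likelihood $pl_n(\theta)=\sup_\eta lik_n(\theta,\eta)$, on the other hand, can often be evaluated. For this reason Cheng (2007) proposed the $K$-step MLE
$$
\hat\theta_n^{(k)}=\hat\theta_n^{(k-1)}+\Pi_n^{-1}\Gamma_n,\qquad k=1,\ldots,K, \tag{1.1}
$$
where $\Gamma_n$ and $-\Pi_n$ are first and second forward differences of $n^{-1}\log pl_n$ at $\hat\theta_n^{(k-1)}$. If the nuisance parameter converges at rate $n^{-r}$, $1/4<r\le1/2$, finitely many iterations bring (1.1) within $O_P(n^{-r-1/4})$ of the MLE $\hat\theta_n$; see also Cheng (2013).

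That result rests on the quadratic expansion of the profile likelihood in Murphy and van der Vaart (2000), as refined by Cheng and Kosorok (2008). The expansion is proved by constructing an approximately least favorable submodel through the *estimated* nuisance parameter and verifying a no-bias condition for it. It implies that $\hat\theta_n$ is efficient, so the theory applies only where the MLE already works. This is a serious restriction. When a fitted step function is evaluated at an index that depends on $\theta$, for example, the profile likelihood is not even continuous. We ask what can be recovered from values of $pl_n$ when nothing is known about the fitted nuisance parameter except its rate.

The answer depends on the order of smoothness $p$ of the *population* profile, defined in Section 2. Put
$$
\nu=\frac{2r(p-1)}{p},
$$
and let $\tilde I_0$ be the efficient information. We prove three results.

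1. If $\Gamma_n$ and $\Pi_n$ are differences of high order with step $n^{-2r/p}$, then finitely many iterations give
$$
\hat\theta_n^{(K)}=\theta_0+\tilde I_0^{-1}\mathbb P_n\tilde\ell_0+O_P(n^{-\nu}). \tag{1.2}
$$
2. Under the same assumptions the error of the MLE can be of exact order $n^{-r}$. The iteration can then be started at the MLE, and it becomes efficient by moving away from it.
3. The exponent $\nu$ cannot be improved by any estimate, whether or not it is based on the likelihood. If $\nu\le 1/2$ there may be no efficient estimate, and if $\nu<1/2$ there may be no $\sqrt n$-consistent one.

Other general constructions require more from the nuisance fit. Severini and Wong (1992) need estimates of the least favorable curve and of its derivatives in $\theta$. The sieve theory of Ding and Nan (2011) for bundled parameters differentiates the fitted function. Chernozhukov et al. (2018) start from an orthogonal score and estimate each of its components. Carone, Luedtke and van der Laan (2019) share the aim of avoiding an analytic efficient score, which they compute numerically from projections of perturbed distributions. Sharp rates with black-box nuisance estimates have recently been obtained, chiefly for the partly linear model, by Gu, Yin, Cai and Fan (2026) and Hu and Simchi-Levi (2026). We know of no earlier result of the form (1.2) under a rate condition alone on the fit, nor of a matching lower bound.

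Several of our tools are classical. Fitting a polynomial to likelihood values around a discretized initial estimate goes back to Le Cam, who used a quadratic and steps of order $n^{-1/2}$ (Le Cam and Yang (2000)). The exponent $(p-1)/p$ is familiar from optimization with noisy function values (Fabian (1967); Polyak and Tsybakov (1990)). Ionides (2005) smoothed rough parametric likelihoods in the parameter, and Hong, Mahajan and Nekipelov (2015) showed that the numerical step can change the rate of an extremum estimate. Smoothness thresholds for functionals of a Gaussian mean are given by Nemirovski (2000) and Koltchinskii and Zhilova (2021). Their smoothness is in the infinite dimensional argument, while ours is in $\theta$.

Section 2 states the assumptions and Section 3 the main results. Section 4 treats three examples. All proofs are in Section 5.

## 2. Background and Assumptions

### 2.1 Preliminary

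Write $\ell_{\theta,\eta}$ for the log-likelihood of one observation, $\mathbb P_n$ for the empirical measure, and $Q_n(\theta)=n^{-1}\log pl_n(\theta)$. We assume that $\theta_0$ is interior to $\Theta$ and that $\tilde I_0=P\tilde\ell_0\tilde\ell_0^T$ is nonsingular. An estimate is *efficient* if it equals $\theta_0+\tilde I_0^{-1}\mathbb P_n\tilde\ell_0+o_P(n^{-1/2})$. This is equivalent to regularity with limit law $N(0,\tilde I_0^{-1})$ (van der Vaart (1998), Lemma 25.23).

Let $\eta_\theta$ maximize $P\ell_{\theta,\eta}$, and put $\ell^*_\theta=\ell_{\theta,\eta_\theta}$. We call $\theta\mapsto\ell^*_\theta$ the *least favorable curve* and $\theta\mapsto P\ell^*_\theta$ the *population profile*. Neither depends on the sample. In regular cases the curve has derivative $\tilde\ell_0$ at $\theta_0$, and the population profile has Hessian $-\tilde I_0$ there (Severini and Wong (1992)).

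Throughout, $u=\theta-\theta_0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Outer probability is used where measurability is in doubt.

### 2.2 Assumptions

Fix real numbers $p>2$ and $0<r\le1/2$.

**A1 (smoothness of order $p$).** There is a polynomial $\phi_u(x)$ in $u$, of degree less than $p$ and with coefficients in $L_2(P)$, such that $\phi_0=0$, $\nabla\phi_0=\tilde\ell_0$ and $P\nabla^2\phi_0=-\tilde I_0$. The remainder $R_u=\ell^*_{\theta_0+u}-\ell^*_{\theta_0}-\phi_u$ satisfies
$$
|PR_u|+PR_u^2=O(\|u\|^p),\qquad u\to0. \tag{2.1}
$$

**A2 (nuisance rate $r$).** For every nonrandom sequence $\theta_n$ with $\theta_n-\theta_0=O(n^{-c})$ for some $c>0$,
$$
Q_n(\theta_n)=\mathbb P_n\ell^*_{\theta_n}+O_P(n^{-2r}). \tag{2.2}
$$

Condition (2.1) asks for a Taylor expansion of the population profile with remainder of order $p$. It asks for an $L_2(P)$ expansion of the curve only to order $p/2$, since coefficients of degree at least $p/2$ may be taken constant in $x$. By truncating $\phi_u$, we see that A1 for $p$ implies A1 for every smaller order above $2$.

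Condition A2 bounds the amount by which the nuisance fit overfits. The error may depend on $\theta$ in any way. In the expansion assumed by Cheng (2007), the corresponding error in $Q_n(\theta)-Q_n(\theta_0)$ is smaller by a factor of order $\|u\|\vee n^{-1/2}$. The no-bias condition supplies that factor. We give it up, and in exchange we may need more smoothness at the population level.

Our upper bound holds for any criterion $Q_n$ and any family $\ell^*_\theta$ satisfying A1 and A2. In particular, the maximization over $\eta$ may be inexact by $O_P(n^{-2r})$.

A2 follows from the conditions ordinarily used to prove a rate for $\eta$. Let $\mathcal F_\theta=\{\ell_{\theta,\eta}-\ell^*_\theta:\eta\in\mathcal H\}$, and consider the following, uniformly for $\theta$ near $\theta_0$:
$$
Pf^2\le -C\,Pf\qquad\text{for all } f\in\mathcal F_\theta; \tag{2.3}
$$
$$
\sup_{f\in\mathcal F_\theta}\|f\|_\infty\le C,\qquad \log N_{[\,]}(\epsilon,\mathcal F_\theta,L_2(P))\le C\epsilon^{-\alpha},\qquad \alpha=\frac1r-2. \tag{2.4}
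$$

**Proposition 1.** *Assume (2.3).*

*(a) If $1/4<r<1/2$ and (2.4) holds, then A2 holds.*

*(b) Split the sample into halves, and fit $\eta$ on each half by any method, with $\theta$ held fixed. Suppose both fits satisfy $P(\ell^*_{\theta_n}-\ell_{\theta_n,\hat\eta})=O_P(n^{-2r})$ along the sequences in A2. Let $Q_n(\theta)$ be the average of $\ell_{\theta,\hat\eta}(X_i)$, with $\hat\eta$ fitted on the half not containing $X_i$. Then A2 holds for this $Q_n$.*

Condition (2.3) is automatic if $\mathcal F_\theta$ is uniformly bounded and the densities with a given $\theta$ form a convex set. Indeed, maximality of $\eta_\theta$ then gives $Pe^f\le1$, and $f\le e^f-1-cf^2$.

## 3. Main Results

### 3.1 $K$-step MLE

Fix an integer $m\ge2$ and a finite set $\mathcal J\subset\mathbb Z^d$ on which no nonzero polynomial of degree at most $m$ vanishes. The $\binom{m+d}{d}$ nonnegative integer vectors with sum at most $m$ form such a set. For $d=1$ and $m=4$ one may take $\{-2,\ldots,2\}$.

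Given a point $\theta$ and a step $s$, let $[\theta]_s$ be a nearest point of the lattice $s\mathbb Z^d$. Let $\hat Q_{\theta,s}$ be the polynomial of degree at most $m$ fitted by least squares to the values of $Q_n$ on $[\theta]_s+s\mathcal J$. Define
$$
\Gamma_n(\theta,s)=\nabla\hat Q_{\theta,s}(\theta),\qquad \Pi_n(\theta,s)=-\nabla^2\hat Q_{\theta,s}(\theta),
$$
where the derivatives are taken in the argument of the polynomial.

Suppose that $\hat\theta_n^{(0)}-\theta_0=O_P(n^{-\psi})$ for some $\psi>0$. Choose a final step $s_n$ and a number $\beta>1$, and iterate
$$
\hat\theta_n^{(k)}=\hat\theta_n^{(k-1)}+\Pi_n(\hat\theta_n^{(k-1)},s_{n,k})^{-1}\Gamma_n(\hat\theta_n^{(k-1)},s_{n,k}),
\qquad s_{n,k}=s_n\vee n^{-\psi\beta^{k-1}}. \tag{3.1}
$$
If the update is undefined, the iterate is left unchanged. Each iteration uses $|\mathcal J|$ values of $Q_n$ and nothing else.

**Theorem 1.** *Assume A1 and A2. Let $m\ge p-1$ and $1<\beta\le\min(2,p-1)$. Let $s_n$ be nonrandom, with $n^rs_n\to\infty$ and $s_n=O(n^{-c})$ for some $c>0$. Then, for each $k\ge1$,*
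$$
\hat\theta_n^{(k)}=\theta_0+\tilde I_0^{-1}\mathbb P_n\tilde\ell_0+O_P\Big(n^{-\psi\beta^k}+s_n^{p-1}+\frac{n^{-2r}}{s_n}\Big). \tag{3.2}
$$
*In particular, (1.2) holds if $s_n=n^{-2r/p}$ and $\psi\beta^K\ge\nu$.*

The optimal step is larger than $n^{-r}$, and hence much larger than the standard error of the estimate. The final step in Cheng (2007) is $n^{-r-1/4}$, which is smaller than the standard error.

The remainder in (1.2) is $o_P(n^{-1/2})$ when
$$
r>\frac{p}{4(p-1)}. \tag{3.3}
$$
This reads $r>3/8$ for $p=3$ and $r>5/16$ for $p=5$. If A1 holds for every $p$, then any $r>1/4$ suffices. To obtain efficiency it is enough to know one of $p$ and $r$.

**Corollary 1.** *Assume A1, A2 and (3.3). Tune (3.1) in either of the following ways, and take $K$ with $\psi\beta^K>1/2$.*

*(a) Using $p$ only: $m=\lceil p\rceil-1$, $\beta=\min(2,p-1)$ and $s_n=n^{-1/(2p-2)}/\log n$.*

*(b) Using $r<1/2$ only: with $p_r=4r/(4r-1)$, take $m=\lfloor p_r\rfloor$, $\beta=\min(2,p_r-1)$ and $s_n=n^{1/2-2r}\log n$.*

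*Then $\hat\theta_n^{(K)}$ is efficient, and $\Pi_n(\hat\theta_n^{(K)},s_n)\to\tilde I_0$ in probability. Moreover, the polynomial $\hat Q$ fitted around $\hat\theta_n^{(K)}$ with step $s_n$ satisfies*
$$
2n\{\hat Q(\hat\theta_n^{(K)})-\hat Q(\theta_0)\}\rightsquigarrow\chi^2_d .
$$

### 3.2 Comparison with the MLE

Theorem 1 cannot be proved by showing that $\hat\theta_n^{(K)}$ is close to $\hat\theta_n$.

**Theorem 2.** *Let $1/4<r<1/2$. There is a model with $d=1$, whose likelihood is analytic in $\theta$ and affine in $\eta$ on a convex set $\mathcal H$, with the following property. At some $(\theta_0,\eta_0)$, conditions (2.3) and (2.4) hold and A1 holds for every $p$, but*
$$
\hat\theta_n-\theta_0=O_P(n^{-r})\qquad\text{and}\qquad P(\hat\theta_n-\theta_0\ge cn^{-r})\to1 .
$$
*The lower bound applies to every local maximizer of $pl_n$.*

In this model no local maximizer of the profile likelihood is $\sqrt n$-consistent. By Corollary 1, the iteration (3.1) started at $\hat\theta_n$ is nevertheless efficient.

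### 3.3 Optimal rate

The term $s_n^{p-1}$ in (3.2) is an error of numerical differentiation. One might therefore expect an estimate with full access to the data and the model to avoid it. The next theorem shows that this is impossible.

**Theorem 3.** *Let $1/4<r<1/2$ and $p>2$. There are an identifiable model with $d=1$ and convex $\mathcal H$, a set $\mathcal P_0$ of its distributions, and a constant $c>0$ with the following properties.*

*(a) Conditions A1, (2.3) and (2.4), and hence A2, hold at every $P\in\mathcal P_0$, with common constants. There is an initial estimate that is $n^{\nu}$-consistent throughout $\mathcal P_0$.*

*(b) For every sequence of estimates $\check\theta_n$ there is a $P\in\mathcal P_0$ such that*
$$
\limsup_{n\to\infty}P\Big(\big|\check\theta_n-\theta_0-\tilde I_0^{-1}\mathbb P_n\tilde\ell_0\big|\ge cn^{-\nu}\Big)\ge\frac12 . \tag{3.4}
$$

Neither the model nor the distribution in (3.4) depends on $n$. If $\nu\le1/2$, then (3.4) rules out efficiency at $P$. If $\nu<1/2$, it also rules out $\sqrt n$-consistency. Since A2 becomes weaker as $r$ decreases, the failure extends to $r\le1/4$. Together with Theorem 1, this gives the exact threshold.

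**Corollary 2.** *Let $p>2$ and $0<r\le1/2$. Conditions A1 and A2, with an initial estimate converging at a polynomial rate, guarantee the existence of an efficient estimate if and only if (3.3) holds. When they do, the $K$-step MLE is such an estimate.*

**Remark 1.** Theorem 3 concerns what the assumptions can guarantee, and its model is built for that purpose. A particular model may have further structure, such as a no-bias property, that permits a smaller remainder. Our results are also asymptotic. The constants in (3.2) depend on $m$, and we make no claim about small samples.

## 4. Examples

The first two examples involve an index $V_\theta=T-Z\theta\in\mathbb R^q$, where $Z$ is a bounded random $q\times d$ matrix with law $G$. Write $V=V_{\theta_0}$, and let $p\ge3$ be an integer.

Fix a finite nondecreasing function $D\ge1$ such that $D(\|V\|+1)$ has moments of all orders. Call a function of $v$ *tame of order $j$* if its partial derivatives of orders $1,\ldots,j$ are continuous and bounded in modulus by $D(\|v\|)$. We assume that, given $Z=z$, the index $V$ has a positive density $g(v|z)$, and that $\log g(\cdot|z)$ is tame of order $p$ for every $z$.

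### 4.1 Linear regression with current status data

Let $q=1$. We observe $(T,Z,\Delta)$, where $\Delta=1\{Z\theta_0+\xi\le T\}$. The error $\xi$ is independent of $(T,Z)$ and has an unknown distribution function $F_0$. This is also the binary choice model of Cosslett (1983), with one coefficient normalized. The log-likelihood is
$$
\ell_{\theta,F}=\Delta\log F(V_\theta)+(1-\Delta)\log\{1-F(V_\theta)\}.
$$
One isotonic regression gives $pl_n(\theta)$, which is a step function of $\theta$.

Efficient estimates have been built by smoothing $F$, with kernels (Klein and Spady (1993)) or a penalty (Murphy, van der Vaart and Wellner (1999)). Groeneboom and Hendrickx (2018) pointed to an $O_P(n^{-2/3})$ term in $Q_n$ as the obstacle to a $\sqrt n$ theory for its maximizer. They also asked whether a simple discrete estimate, in the manner of the maximum rank correlation estimate, can attain the information bound. Their unsmoothed score estimate is inefficient, and their nearly efficient one uses a kernel estimate of the error density and a truncation.

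**Theorem 4.** *Let $\Theta$ be compact, let $Z$ have a nonsingular covariance matrix, and let $\inf_z g(0|z)>0$. Suppose that $F_0$ has a positive density $f_0$, that $\log f_0$ is tame of order $1$, and that $\log F_0$ and $\log(1-F_0)$ are tame of order $p$. Then:*

*(a) A1 holds, and A2 holds for every $r<1/3$.*

*(b) A maximizer $\hat\theta_n^{(0)}$ of $pl_n$ over $\Theta\cap n^{-3/10}\mathbb Z^d$ is $n^{3/10}$-consistent.*

*(c) If $p\ge5$, then $\hat\theta_n^{(1)}$ is efficient for $m=4$ and $s_n=n^{-a}$, where $1/8<a<1/6$.*

The conditions on $g$ and $F_0$ hold, for instance, if $T$ is normal or logistic and independent of $Z$, and $\xi$ is normal or logistic. The estimate uses the data only through the $\Delta_i$ and the ranks of the indices at finitely many values of $\theta$. It needs no truncation and no estimate of $f_0$ or $E(Z|V)$. It does have a tuning constant, the step $s_n$. For $d=1$, the update consists of five isotonic regressions.

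### 4.2 Index regression with an arbitrary fitting method

Let $Y=\eta_0(V)+\xi$, where $\xi\sim N(0,1)$ is independent of $(T,Z)$. Let $\mathcal H$ consist of the measurable functions on $\mathbb R^q$ bounded by a constant $L>\|\eta_0\|_\infty$.

**Proposition 2.** *Suppose that $\eta_0$ is tame of order $p$ and $\tilde I_0$ is nonsingular. Then A1 and (2.3) hold with $\eta_\theta(v)=E(Y|V_\theta=v)$. Suppose also that a method with fits in $\mathcal H$ estimates the regression of $Y$ on $V_{\theta_n}$ with $L_2(P)$ error $O_P(n^{-r})$, along the sequences in A2. Then its cross-fitted criterion satisfies A2.*

Under (3.3), a bounded number of cross-validated prediction errors therefore turn a preliminary estimate into an efficient one. The efficient score contains $\nabla\eta_0$, but the fitted functions need not be differentiable or even continuous.

### 4.3 Cox regression with current status data

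We observe $(Y,Z,\Delta)$ with $P(\Delta=0|Y,Z)=\exp\{-e^{\theta^TZ+\eta(Y)}\}$. Here $Z\in\mathbb R^d$ is bounded and $Y$ lies in a compact interval. The log cumulative hazard $\eta$ ranges over the nondecreasing functions bounded by $L>\|\eta_0\|_\infty$.

**Proposition 3.** *Suppose that $\eta_0(y')-\eta_0(y)\ge c(y'-y)$ for $y'>y$. Suppose also that the law of $Z$ given $Y=y$ is Lipschitz in $y$ in total variation, and that $\tilde I_0$ is nonsingular. Then A1 holds for every $p$, and (2.3) and (2.4) hold with $r=1/3$.*

The MLE is well behaved in this setting (Huang (1996)), and we include the example for comparison. The exponent $\nu=2(p-1)/(3p)$ tends to $2/3$. For $p>8$ it exceeds the exponent $7/12$ of Cheng (2007), although no no-bias condition has been used.

## 5. Appendix

We begin with the error of the fitted polynomial.

**Lemma 1.** *Assume A1 and A2, and let $m\ge p-1$. Let $s>0$ be a nonrandom sequence with $s=O(n^{-c})$, and let $\tilde\theta_n=\theta_0+O_P(s)$. Put*
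$$
E_n(u)=\hat Q_{\tilde\theta_n,s}(\theta_0+u)-\mathbb P_n\ell^*_{\theta_0}-\mathbb P_n\phi_u .
$$
*Then, for every $L<\infty$ and $i=1,2$,*
$$
\sup_{\|u\|\le Ls}\|\nabla^iE_n(u)\|=O_P\big(s^{-i}(s^p+n^{-2r})\big).
$$

*Proof.* Let $e_n(\theta)=Q_n(\theta)-\mathbb P_n\ell^*_{\theta_0}-\mathbb P_n\phi_{\theta-\theta_0}$. For a nonrandom sequence $\theta_n=\theta_0+O(s)$, conditions A1 and A2 and Chebyshev's inequality give
$$
e_n(\theta_n)=O_P(n^{-2r}+s^p+n^{-1/2}s^{p/2})=O_P(n^{-2r}+s^p). \tag{5.1}
$$
The last step uses $n^{-1/2}s^{p/2}\le n^{-1}+s^p$ and $r\le1/2$.

The integer vector $([\tilde\theta_n]_s-[\theta_0]_s)/s$ is tight. Hence, outside an event of arbitrarily small probability, all nodes lie among a fixed finite number of the nonrandom sequences $[\theta_0]_s+sj$, $j\in\mathbb Z^d$. So (5.1) also bounds the maximum of $|e_n|$ over the random nodes.

Least squares fitting is linear and reproduces polynomials of degree at most $m$, including $\mathbb P_n\phi_u$. Therefore
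$$
E_n(u)=\sum_{j\in\mathcal J}e_n([\tilde\theta_n]_s+sj)\;w_j\Big(\frac{\theta_0+u-[\tilde\theta_n]_s}{s}\Big),
$$
where the polynomials $w_j$ depend only on $m$ and $\mathcal J$. Their argument is $O_P(1)$ uniformly in $\|u\|\le Ls$. Differentiating proves the lemma. $\Box$

*Proof of Theorem 1.* Put $\xi_n=\tilde I_0^{-1}\mathbb P_n\tilde\ell_0=O_P(n^{-1/2})$. The coefficients of $\phi_u$ are square integrable. Hence, uniformly in $\|u\|\le1$,
$$
\begin{aligned}
\nabla\mathbb P_n\phi_u&=\tilde I_0(\xi_n-u)+O_P(n^{-1/2}\|u\|+\|u\|^2),\\
-\nabla^2\mathbb P_n\phi_u&=\tilde I_0+O_P(n^{-1/2}+\|u\|).
\end{aligned} \tag{5.2}
$$

Consider one update with step $s=s_{n,k}$ from a point $\theta_0+u$, where $u=O_P(s)$. Write $b(s)=s^{p-1}+n^{-2r}/s$. Our conditions give $b(s)=o(s)$, $n^{-1/2}=o(s)$ and $n^{-1}=O(b(s))$. By Lemma 1 and (5.2),
$$
\begin{aligned}
\Gamma_n&=\tilde I_0(\xi_n-u)+O_P(\|u\|^2+b(s)),\\
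\Pi_n&=\tilde I_0+O_P(n^{-1/2}+\|u\|+b(s)/s)=\tilde I_0+o_P(1).
\end{aligned}
$$
The update is thus defined with probability tending to one. Since $u-\xi_n=O_P(s)$, the new point $\theta_0+u^+$ satisfies
$$
u^+-\xi_n=\Pi_n^{-1}\big\{(\Pi_n-\tilde I_0)(u-\xi_n)+O_P(\|u\|^2+b(s))\big\}=O_P(\|u\|^2+b(s)). \tag{5.3}
$$

Now argue by induction on $k$. The assumption on $\hat\theta_n^{(0)}$ for $k=1$, and (3.2) at stage $k-1$ for $k>1$, give
$$
u:=\hat\theta_n^{(k-1)}-\theta_0=O_P\big(n^{-\psi\beta^{k-1}}+n^{-1/2}+b(s_n)\big)=O_P(s_{n,k}).
$$
Because $\beta\le2$, we have $\|u\|^2=O_P(n^{-\psi\beta^k}+b(s_n))$. Because $\beta\le p-1$, we have $b(s_{n,k})\le n^{-\psi\beta^k}+b(s_n)$. Substitution in (5.3) proves (3.2). Finally, $b(n^{-2r/p})=2n^{-\nu}$. $\Box$

*Proof of Corollary 1.* In case (a), $s_n^{p-1}=o(n^{-1/2})$. Inequality (3.3) says that $2r-1/(2p-2)>1/2$, so $n^{-2r}/s_n=o(n^{-1/2})$. It also gives $r>1/(2p-2)$, so $n^rs_n\to\infty$.

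In case (b), (3.3) says that $r>1/4$ and $p>p_r$. Apply Theorem 1 with $p'=\min(p,m+1)>p_r>2$ in place of $p$. We have $n^rs_n\to\infty$ and $n^{-2r}/s_n=n^{-1/2}/\log n$. Since $(2r-1/2)(p_r-1)=1/2$, we also have $s_n^{p'-1}=o(n^{-1/2})$.

Efficiency follows in both cases. Now apply Lemma 1 with $\tilde\theta_n=\hat\theta_n^{(K)}$. With (5.2), it gives $\nabla\hat Q(\theta_0)=\tilde I_0\xi_n+o_P(n^{-1/2})$, and $-\nabla^2\hat Q=\tilde I_0+o_P(1)$ uniformly within distance $s_n$ of $\theta_0$. This proves the consistency of $\Pi_n$. By Taylor's formula, the last statistic equals $n\xi_n^T\tilde I_0\xi_n+o_P(1)$. $\Box$

*Proof of Proposition 1.* (a) Write $\mathcal F=\mathcal F_{\theta_n}$ and $\|f\|^2=Pf^2$. We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $\|f\|\le\delta$, it bounds $E\sup\sqrt n|(\mathbb P_n-P)f|$ by $CJ\{1+J/(\delta^2\sqrt n)\}$, where $J=\int_0^\delta(1+\log N_{[\,]}(\epsilon))^{1/2}d\epsilon$.

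Here $J\le C\delta^{1-\alpha/2}$ for bounded $\delta$, and $r(1+\alpha/2)=1/2$. Hence, for bounded $\delta\ge n^{-r}$,
$$
E\sup_{f\in\mathcal F,\ \|f\|\le\delta}|(\mathbb P_n-P)f|\le C\delta^2(n^{-r}/\delta)^{1+\alpha/2}. \tag{5.4}
$$
By (2.3), $\mathbb P_nf\ge0$ implies $(\mathbb P_n-P)f\ge\|f\|^2/C$. Fix $L\ge1$. By (5.4) and Markov's inequality, the probability that this occurs in the shell $2^{j-1}Ln^{-r}<\|f\|\le2^jLn^{-r}$ is at most $C/(2^jL)$.

Sum over $j\ge1$. With probability at least $1-C/L$, every $f$ with $\mathbb P_nf\ge0$ has $\|f\|\le Ln^{-r}$. On that ball, $\sup\mathbb P_nf\le\sup|(\mathbb P_n-P)f|=O_P(n^{-2r})$. Since $0\in\mathcal F$, we obtain $0\le Q_n(\theta_n)-\mathbb P_n\ell^*_{\theta_n}=O_P(n^{-2r})$.

(b) Let $f=\ell_{\theta_n,\hat\eta}-\ell^*_{\theta_n}$ for one of the fits. By assumption and (2.3), both $Pf$ and $Pf^2$ are $O_P(n^{-2r})$. Condition on the half used for fitting. By Chebyshev's inequality, the average of $f$ over the other half is $O_P(n^{-2r}+n^{-1/2-r})=O_P(n^{-2r})$. $\Box$

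*A construction common to Theorems 2 and 3.* Let $\alpha=1/r-2\in(0,2)$. For $j\ge0$ put
$$
\mathcal W_j=\{2^j,\ldots,2^{j+1}-1\},\qquad\delta_j=2^{-j/\alpha},\qquad c_0=1-2^{-2/\alpha}.
$$
We call $\mathcal W_j$ level $j$, and its elements cells. Let $W$ fall in level $j$ with probability $c_0\delta_j^2$ and be uniform within each level. A cell of level $j$ then has probability $c_0\delta_j^{1/r}$.

Let $\mathcal H$ consist of all functions from the positive integers to $[-1/2,1/2]$. Write
$$
|\eta|_j^2=2^{-j}\sum_{w\in\mathcal W_j}\eta(w)^2,\qquad\|\eta\|^2=E\eta(W)^2=c_0\sum_j\delta_j^2|\eta|_j^2 .
$$
An observation is $X=(S,W,B)$, where $S$ and $B$ take the values $\pm1$ and $S$ is independent of $(W,B)$. If $ES=\mu\in[-1/2,1/2]$ and $E(B|W)=\eta(W)$, the log-likelihood is, up to a fixed term,
$$
\log(1+\mu S)+\log\{1+\eta(W)B\}. \tag{5.5}
$$

The functions (5.5) are uniformly bounded, and we claim that their bracketing entropy is $O(\epsilon^{-\alpha})$. Fix $J$. At a level $j<J$, divide the range of each $\eta(w)$ into intervals of length at most $2^{j-J}\delta_J/\delta_j$. At the other levels use the whole range. The resulting brackets for $\mathcal H$ have squared size at most $2\delta_J^2$. The logarithm of their number is at most
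$$
C\sum_{j<J}2^j(J-j)\le C2^J=C\delta_J^{-\alpha}.
$$
The scalar $\mu$ needs $O(1/\delta_J)$ intervals. For fixed $X$, (5.5) is monotone and Lipschitz in $\mu$ and in $\eta(W)$, which proves the claim. Thus (2.4) holds in every submodel of (5.5).

By Pinsker's inequality, if $E(B|W)=\eta_0(W)$, then
$$
P\log\frac{1+\eta(W)B}{1+\eta_0(W)B}\le-\tfrac12\|\eta-\eta_0\|^2 . \tag{5.6}
$$
The proof of Proposition 1(a) therefore applies to the second term of (5.5) alone. Its maximizer over $\mathcal H$ is within $O_P(n^{-r})$ of $\eta_0$, and its maximized average exceeds the average at $\eta_0$ by $O_P(n^{-2r})$.

*Proof of Theorem 2.* Take $\Theta=[-1/2,1/2]$ and
$$
ES=\theta,\qquad E(B|W=w)=\lambda_j(\theta)\eta(w)\ \text{ for } w\in\mathcal W_j,\qquad \lambda_j(\theta)=\frac{2+\tanh(\theta/\delta_j)}3 .
$$
Let $\theta_0=0$ and $\eta_0=0$. Then $\eta_\theta=0$ and $\ell^*_\theta=\log(1+\theta S)$. The score for $\theta$ is $S$, and all nuisance scores are functions of $(W,B)$. So $\tilde\ell_0=S$, $\tilde I_0=1$, and A1 holds for every $p$. Condition (2.3) follows from (5.6).

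Up to a constant,
$$
\log pl_n(\theta)=\sum_i\log(1+\theta S_i)+H_n(\theta),\qquad
H_n(\theta)=\sum_j\sum_{w\in\mathcal W_j}\ \max_{|t|\le\lambda_j(\theta)/2}\ \sum_{i:W_i=w}\log(1+tB_i).
$$
By the remark after (5.6), $0\le H_n(\theta)\le O_P(n^{1-2r})$ uniformly in $\theta$. Also $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$. Comparing $\hat\theta_n$ with $0$ gives $0\le\hat\theta_n\bar S-\hat\theta_n^2/4+O_P(n^{-2r})$, where $\bar S=\mathbb P_nS$. Hence $\hat\theta_n=O_P(n^{-r})$.

For the lower bound, note that every summand of $H_n$ is nondecreasing in $\theta$. Let $j$ be the first level with $\delta_j\le n^{-r}$. A cell of this level that is observed exactly once contributes $\log\{1+\lambda_j(\theta)/2\}$. The derivative of this contribution is at least $c/\delta_j$ on $[-\delta_j,\delta_j]$.

Let $N$ be the number of such cells. Each cell of level $j$ has probability between $c/n$ and $1/n$, so $EN\ge c2^j$. Replacing one $W_i$ changes $N$ by at most $2$, and only if the old or the new value lies in $\mathcal W_j$. The Efron–Stein inequality therefore gives $\operatorname{Var}N\le4\cdot2^j$. Moreover, $2^j\ge n\delta_j^2$. Hence there is $c_1>0$ such that, with probability tending to one, $H_n(\theta)-c_1n\delta_j\theta$ is nondecreasing on $[-\delta_j,\delta_j]$.

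Fix $0<c_2<\min(1,c_1/3)$. Since $r<1/2$, we have $|\bar S|<c_2\delta_j$ with probability tending to one. The first term of $\log pl_n$ has derivative $n(\bar S-\theta)/(1-\theta^2)$. This is positive for $\theta\le-c_2\delta_j$, and at least $-3c_2n\delta_j$ for $|\theta|\le c_2\delta_j$. Thus $pl_n$ is strictly increasing on $[-1/2,c_2\delta_j]$. As $\delta_j\ge2^{-1/\alpha}n^{-r}$, the theorem follows. $\Box$

For Theorem 3 we hide one digit of $\theta_0$ in each level. Placing signed bumps at well separated points follows Nemirovski (2000), and using many scales to reach one fixed distribution follows Ritov and Bickel (1990). The digits are hidden by the coset coding of Ozarow and Wyner (1984), in the following form.

**Lemma 2.** *For every $k\ge1$ there are a subspace $\mathcal C\subset\mathbb F_2^k$ and a vector $v\in\mathbb F_2^k$ with two properties. Distinct elements of $\mathcal C$ differ in more than $k/10$ coordinates. If $x$ is uniform on $\mathcal C$ and $I$ is a set of at most $k/10$ coordinates, then $\langle v,x\rangle$ is uniform on $\mathbb F_2$ and independent of $(x_i)_{i\in I}$.*

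*Proof.* A Hamming ball of radius $k/10$ has $M\le2^{0.47k}$ points, by the usual entropy bound. Let $\mathcal C$ be a maximal subspace with the first property. The balls around its elements cover $\mathbb F_2^k$, since an uncovered vector could be adjoined. Thus $|\mathcal C^\perp|=2^k/|\mathcal C|\le M$.

As $M^2<2^k$, some $v$ is at distance more than $k/10$ from $\mathcal C^\perp$. On $\mathcal C$, the functional $\langle v,\cdot\rangle$ is then not a linear combination of the coordinates in $I$. So some $x'\in\mathcal C$ vanishes on $I$ and has $\langle v,x'\rangle=1$. Adding $x'$ preserves the law of $x$ and its coordinates in $I$, and it changes $\langle v,x\rangle$. $\Box$

*Proof of Theorem 3.*

*Step 1: the model.* Take $(\mathcal C_j,v_j)$ from Lemma 2 with $k=2^j$, the coordinates being indexed by $\mathcal W_j$. For $x\in\mathcal C_j$ put $e_x(w)=(-1)^{x_w}/4$. Distinct codewords satisfy $|e_x-e_{x'}|_j>40^{-1/2}>1/10$.

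Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/40]$ and to $0$ on $[1/20,\infty)$. Define
$$
\sigma_j(\eta)=\sum_{x\in\mathcal C_j}(-1)^{\langle v_j,x\rangle}\zeta(|\eta-e_x|_j).
$$
At most one term is nonzero, so $|\sigma_j|\le1$.

Put $h_j=\delta_j^{2/p}\le1$ and $a_j=a(h_j^{p-1}-h_{j+1}^{p-1})$, so that $\sum_{i\ge j}a_i=ah_j^{p-1}$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Choose $0<a\le10^{-6}c_0$ so small that $\|\chi'\|_\infty\sum_ja_j/h_j<1$. This is possible because $p>2$. Set
$$
\tau_j(\eta)=\sum_{i<j}a_i\sigma_i(\eta),\qquad \tau(\eta)=\sum_{i\ge0}a_i\sigma_i(\eta),
$$
$$
\mu(\theta,\eta)=\theta-\sum_{j\ge0}a_j\sigma_j(\eta)\,\chi\Big(\frac{\theta-\tau_j(\eta)}{h_j}\Big). \tag{5.7}
$$
The model is (5.5) with $\mu=\mu(\theta,\eta)$, $\Theta=[-1/4,1/4]$ and $\eta\in\mathcal H$. It is identifiable, because the law of $(W,B)$ determines $\eta$ and $\mu$ is strictly increasing in $\theta$.

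Let $\mathcal P_0$ consist of the distributions for which $\eta_0$ equals some $e_{x_j}$, $x_j\in\mathcal C_j$, on every level $j$, and $\theta_0=\tau(\eta_0)$. Then $|\theta_0|\le a$, so $\theta_0$ is interior.

*Step 2: two bounds on $\mu$.* Fix a distribution in $\mathcal P_0$. Write $\mu_u=\mu(\theta_0+u,\eta_0)$, and note that $|u|\le1/2$ on $\Theta$. We have $|\theta_0-\tau_j(\eta_0)|\le ah_j^{p-1}\le h_j/2$. So the $j$th cutoff in (5.7) equals $1$ unless $h_j<2|u|$. Summing $a_j$ over those levels gives
$$
|\mu_u-u|\le a(2|u|)^{p-1},\qquad\text{and hence}\qquad|\mu_u|\le2|u|. \tag{5.8}
$$
In particular, $S$ is a fair sign under every distribution in $\mathcal P_0$.

Next let $\eta\in\mathcal H$ and $t=\mu(\theta_0+u,\eta)-\mu_u$. If $\sigma_i(\eta)=\sigma_i(\eta_0)$ for all $i$, then $t=0$. Otherwise let $j$ be the first level at which they differ. Then $|\eta-\eta_0|_j>1/40$, so
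$$
h_j^p=\delta_j^2\le1600\,\|\eta-\eta_0\|^2/c_0 . \tag{5.9}
$$
The terms of (5.7) with index $i<j$ are the same for $\eta$ and $\eta_0$. For $i\ge j$, both $\tau_i(\eta)$ and $\tau_i(\eta_0)$ lie within $2ah_j^{p-1}\le h_j$ of $\theta_0$. These terms therefore vanish unless $|u|\le3h_j$. It follows that
$$
|t|\le2ah_j^{p-1}\,1\{|u|\le3h_j\}. \tag{5.10}
$$

*Step 3: the assumptions.* The function $P\log(1+\mu S)=\frac12\log(1-\mu^2)$ is concave, and its derivative has modulus at most $2|\mu|$. By (5.6) and (5.8)–(5.10),
$$
P(\ell_{\theta,\eta}-\ell_{\theta,\eta_0})\le2|\mu_u||t|-\tfrac12\|\eta-\eta_0\|^2\le-\tfrac14\|\eta-\eta_0\|^2 .
$$
Here we used $2|\mu_u||t|\le24a\delta_j^2\le\frac14\|\eta-\eta_0\|^2$ when $t\ne0$. Thus $\eta_\theta=\eta_0$ for every $\theta$. By (5.9) and (5.10),
$$
P(\ell_{\theta,\eta}-\ell_{\theta,\eta_0})^2\le C(t^2+\|\eta-\eta_0\|^2)\le C\|\eta-\eta_0\|^2 .
$$
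This proves (2.3). Condition (2.4) was verified above.

The same bounds give
$$
\mu(\theta_0+u,\eta)=u+O\big(|u|^{p-1}+\|\eta-\eta_0\|^{2(p-1)/p}\big),
$$
and both exponents exceed $1$. So the score for $\theta$ is $S$, and the nuisance scores are functions of $(W,B)$. Hence $\tilde\ell_0=S$ and $\tilde I_0=1$.

Let $\phi_u$ consist of the terms of degree less than $p$ in the Taylor series of $\log(1+uS)$. Then $R_u=\log(1+\mu_uS)-\phi_u$. By (5.8), $|R_u|\le C|u|^{p-1}$, so $PR_u^2\le C|u|^p$. Also $\mu_u^2=u^2+O(|u|^p)$, so
$$
PR_u=\tfrac12\log(1-\mu_u^2)-\tfrac12\log(1-u^2)+O(|u|^p)=O(|u|^p).
$$
This proves A1. None of the constants depends on the point of $\mathcal P_0$.

Finally, (5.9) gives $|\tau(\eta)-\theta_0|\le C\|\eta-\eta_0\|^{2(p-1)/p}$. If $\hat\eta$ maximizes the likelihood of the $(W_i,B_i)$, then $\tau(\hat\eta)-\theta_0=O_P(n^{-\nu})$. This completes (a).

*Step 4: the lower bound.* Put a prior on $\mathcal P_0$ by choosing the $x_j$ independently and uniformly. Given $n$, let $j$ be the first level with $n\delta_j^{1/r}\le1/20$. Then $\delta_j\ge cn^{-r}$. Since $a_j$ is a constant multiple of $\delta_j^{2(p-1)/p}$, we have $a_j\ge cn^{-\nu}$.

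The number of $W_i$ in level $j$ is binomial with mean at most $2^j/20$. So, with probability tending to one, the set $I$ of observed cells in this level has at most $2^j/10$ elements.

Condition on the $W_i$, with $I$ of this size, and on all codewords except $x_j$. The $S_i$ are fair signs whatever the codewords are. The law of the $B_i$ depends on $x_j$ only through its coordinates in $I$. By Lemma 2, $\sigma_j(\eta_0)=(-1)^{\langle v_j,x_j\rangle}$ is therefore a fair sign independent of the data.

Under this conditioning, $\theta_0$ equals a known number plus $a_j\sigma_j(\eta_0)$. Hence the statistic $\check\theta_n-\bar S$ is at distance at least $a_j$ from $\theta_0$ with conditional probability at least $1/2$.

Since $\tilde I_0^{-1}\mathbb P_n\tilde\ell_0=\bar S$, the prior mean of the probability in (3.4) is at least $1/2-o(1)$. By the reverse Fatou lemma, the prior mean of its upper limit is at least $1/2$. So (3.4) holds at some point of $\mathcal P_0$. $\Box$

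*Proof of Theorem 4.* Tameness and $\int g(v|z)dv=1$ imply that $g$ is bounded above on compact sets of $v$, uniformly in $z$. Tameness and $\inf_zg(0|z)>0$ give a positive lower bound in the same sense. Define
$$
F_\theta(v)=P(\Delta=1|V_\theta=v)=\frac{\int F_0(v+zu)\,g(v+zu|z)\,dG(z)}{\int g(v+zu|z)\,dG(z)},
$$
and take $\ell^*_\theta=\ell_{\theta,F_\theta}$. The function $F_\theta$ need not be monotone in the far tails, which A1 and A2 allow.

*Step 1: A1.* Put $F^{1}=F_0$ and $F^{0}=1-F_0$, and write $v_z=V+(z-Z)u$. Then
$$
\ell^*_\theta=\log\int F^{\Delta}(v_z)\,g(v_z|z)\,dG(z)-\log\int g(v_z|z)\,dG(z). \tag{5.11}
$$
Let $\bar D=D(|V|+1)$, and take $u$ so small that $|zu|\le1/2$ on the support of $G$. Each integrand has the form $e^{\omega_z(u)}$, where the derivatives of $\omega_z$ of orders $1,\ldots,p$ are bounded by $C\bar D$. This justifies differentiation under the integral. A derivative of order $i\le p$ of either integral is at most $C\bar D^i$ times that integral.

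The derivatives of $\ell^*_\theta$ of orders $1,\ldots,p$ are therefore bounded by $C\bar D^p\in L_2(P)$. Taylor's formula gives (2.1).

At $u=0$ the terms involving the derivative of $g$ cancel in (5.11), leaving
$$
\nabla\ell^*_{\theta_0}=\{E(Z|V)-Z\}^Tf_0(V)\Big\{\frac{\Delta}{F_0(V)}-\frac{1-\Delta}{1-F_0(V)}\Big\}.
$$
This is the efficient score (Groeneboom and Hendrickx (2018), formula (1.1)). Its covariance is nonsingular, because the law of $Z$ given $V$ is equivalent to $G$. The two values of $e^{\ell^*_\theta}$ at $\Delta=0$ and $\Delta=1$ add to one. Differentiating this identity twice gives $P\nabla^2\ell^*_{\theta_0}=-\tilde I_0$.

*Step 2: the lower bound in A2.* Let $\theta=\theta_n$, with $u=O(n^{-c})$. Put $z^*=\sup\|z\|$ over the support of $G$, and $D_n=\max_iD(|V_i|+1)$. The moment condition gives $D_n=O_P(n^\epsilon)$ for every $\epsilon>0$. Hence $\kappa=z^*\|u\|D_n\to0$ in probability.

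Let $E_v$ and $\operatorname{Cov}_v$ refer to the law of $Z$ given $V_\theta=v$. Then
$$
F_\theta'(v)=E_vf_0(v+Zu)+\operatorname{Cov}_v\{F_0(v+Zu),\ (\log g)'(v+Zu|Z)\}.
$$
Suppose that $|v|\le\max_i|V_i|+1/2$. For $|y|\le z^*\|u\|$, the ratio $f_0(v+y)/f_0(v)$ lies in $[e^{-\kappa},e^\kappa]$. Thus $|F_0(v+Zu)-F_0(v)|\le z^*\|u\|e^\kappa f_0(v)$, while $|(\log g)'(v+Zu|Z)|\le D_n$. Consequently
$$
F_\theta'(v)\ge f_0(v)(e^{-\kappa}-2\kappa e^\kappa).
$$
With probability tending to one, $F_\theta$ is therefore increasing on an interval containing all the observed indices. It then agrees at those indices with a distribution function, so $Q_n(\theta)\ge\mathbb P_n\ell^*_\theta$.

*Step 3: the upper bound in A2.* This step holds for every $\theta\in\Theta$. Condition on the observed indices $V_{\theta,i}$ only, and put them in increasing order. The $\Delta_i$ are then independent Bernoulli variables with means $F_\theta(V_{\theta,i})$. The isotonic MLE is constant on blocks, and on each block it equals the average of the $\Delta_i$.

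We round its values on the arcsine scale, as do Kotłowski, Koolen and Malek (2016). Let $N=\lceil n^{1/3}\rceil$ and $h=\pi/(4N)$. Replace $x=\sin^2\gamma$, $\gamma\in[0,\pi/2]$, by $y=\sin^2\gamma'$, where $\gamma'$ is the nearest of $h,3h,\ldots,(2N-1)h$. Ties are rounded down, so rounding preserves order.

Since $\sin2\gamma'\ge h\ge|\gamma-\gamma'|$, we have $|\sin(\gamma+\gamma')|\le2\sin2\gamma'$. The Bernoulli Kullback–Leibler divergence thus satisfies
$$
KL(x,y)\le\frac{(x-y)^2}{y(1-y)}=\frac{4\sin^2(\gamma-\gamma')\sin^2(\gamma+\gamma')}{\sin^22\gamma'}\le\frac{\pi^2}{N^2}.
$$
On each block, rounding lowers the log-likelihood by the block size times $KL(x,y)$. The total loss is at most $\pi^2n/N^2$.

There are at most $(n+1)^N$ nondecreasing sequences with values in the grid. The likelihood ratio of each one to the true conditional law has conditional mean one. Markov's inequality and a union bound give, for $t>0$ and $n\ge2$,
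$$
P\big\{n(Q_n(\theta)-\mathbb P_n\ell^*_\theta)>Cn^{1/3}\log n+t\big\}\le e^{-t}. \tag{5.12}
$$
With Step 2, this proves A2 for every $r<1/3$.

*Step 4: the initial estimate.* Both $g$ and $f_0$ are bounded below on compact sets. Hence, uniformly in $\theta\in\Theta$,
$$
E\{F_\theta(V_\theta)-F_0(V)\}^2\ge c\int_{-1}^1\operatorname{Var}_G\{F_0(v+Zu)\}\,dv\ge c\|u\|^2 .
$$
The squared Hellinger distance between Bernoulli laws dominates a multiple of the squared difference of their means. So $P\exp\{(\ell^*_\theta-\ell^*_{\theta_0})/2\}\le1-c\|u\|^2$, and
$$
P\big\{n\mathbb P_n(\ell^*_\theta-\ell^*_{\theta_0})>-2cn\|u\|^2+2t\big\}\le e^{-t}.
$$
Apply this and (5.12), with $t=n^{1/3}$, to the polynomially many grid points. With probability tending to one, all of them satisfy
$$
Q_n(\theta)-\mathbb P_n\ell^*_{\theta_0}\le-c\|u\|^2+Cn^{-2/3}\log n .
$$
At the grid point nearest $\theta_0$, the left side is $O_P(n^{-3/5})$, by (5.1) with $r=3/10$. This proves (b).

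For (c), apply Theorem 1 with $p=5$, $\beta=2$ and $\psi=3/10$. The remainder is $O_P(n^{-3/5}+n^{-4a}+n^{a-2r})$, which is $o_P(n^{-1/2})$ for $r$ close enough to $1/3$. $\Box$

*Proof of Proposition 2.* With $v_z$ as in (5.11),
$$
\eta_\theta(V_\theta)=\int\eta_0(v_z)g(v_z|z)\,dG(z)\Big/\int g(v_z|z)\,dG(z).
$$
As in Step 1 above, its derivatives of order $i\le p$ are bounded by $C\bar D^i$, where $\bar D=D(\|V\|+1)$. Those of $\ell^*_\theta=-\frac12\{Y-\eta_\theta(V_\theta)\}^2$ are bounded by $C(1+|Y|)\bar D^p$, which gives (2.1).

The gradient at $\theta_0$ is $\xi\{E(Z|V)-Z\}^T\nabla\eta_0(V)$. This is the score for $\theta$ minus its projection on the nuisance scores $\xi h(V)$, so it equals $\tilde\ell_0$. Since $E(\xi|T,Z)=0$, the expected Hessian is $-\tilde I_0$.

Finally, let $f=\ell_{\theta,\eta}-\ell^*_\theta$. Then $f=(\eta-\eta_\theta)\{Y-(\eta+\eta_\theta)/2\}$, with both functions evaluated at $V_\theta$. Hence $-Pf=\frac12E(\eta-\eta_\theta)^2(V_\theta)$ and $Pf^2\le-CPf$. Proposition 1(b) gives the last assertion. $\Box$

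*Proof of Proposition 3.* Write $\ell_{\theta,\eta}=l_\Delta(\theta^TZ+\eta(Y))$, where $l_0(x)=-e^x$ and $l_1(x)=\log(1-e^{-e^x})$. Both functions are smooth and monotone, with strictly negative second derivatives. Put
$$
k(t,u,x,z)=\sum_{\delta=0}^1e^{l_\delta(\theta_0^Tz+x)}\,l_\delta'\big((\theta_0+u)^Tz+t\big).
$$
Then $k(x,0,x,z)=0$, and $\partial_tk\le-c$ on compact sets.

Let $G$ be any law on the range of $Z$. For small $u$ and $|x|\le L$, the equation $\int k\,dG=0$ has a unique root $t=\Psi(u,x,G)$. By the implicit function theorem, $\Psi$ is smooth in $(u,x)$, and each derivative is bounded uniformly in $G$. Since $\Psi(0,x,G)=x$, we have $\Psi=x+O(\|u\|)$ and $\partial_x\Psi=1+O(\|u\|)$. At the root, $k=O(\|u\|)$ uniformly in $z$. So $\Psi$ is Lipschitz in $G$ for total variation, with constant $O(\|u\|)$.

Let $G_y$ be the law of $Z$ given $Y=y$, and put $\eta_\theta(y)=\Psi(u,\eta_0(y),G_y)$. For $y'>y$ and small $u$,
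$$
\eta_\theta(y')-\eta_\theta(y)\ge(c/2-C\|u\|)(y'-y)\ge0 .
$$
Also $\|\eta_\theta\|_\infty<L$, so $\eta_\theta\in\mathcal H$. For each $y$, the value $\eta_\theta(y)$ maximizes the conditional expected log-likelihood, which is strongly concave on $[-L,L]$. Since the $l_\delta$ are Lipschitz on compact sets, (2.3) follows. Bounded monotone functions have bracketing entropy $O(1/\epsilon)$ (van der Vaart and Wellner (1996), Theorem 2.7.5). This gives (2.4) with $r=1/3$.

Every derivative of $\ell^*_\theta$ in $\theta$ is bounded near $\theta_0$, so (2.1) holds for all $p$. Write $l'=l'_\Delta(\theta_0^TZ+\eta_0(Y))$. Implicit differentiation gives
$$
\nabla\ell^*_{\theta_0}=l'\,\Big\{Z-\frac{E(Zl'^2|Y)}{E(l'^2|Y)}\Big\}=\tilde\ell_0 .
$$
The identity $P\nabla^2\ell^*_{\theta_0}=-\tilde I_0$ follows as in Step 1 of the proof of Theorem 4. $\Box$

## References

Carone, M., Luedtke, A. R. and van der Laan, M. J. (2019). Toward computerized efficient estimation in infinite-dimensional models. *Journal of the American Statistical Association* **114** 1174–1190.

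Cheng, G. (2007). Convergence rate of $K$-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.

Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? *Scandinavian Journal of Statistics* **40** 592–618.

Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Annals of Statistics* **36** 1819–1853.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* **21** C1–C68.

Cosslett, S. R. (1983). Distribution-free maximum likelihood estimator of the binary choice model. *Econometrica* **51** 765–782.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Annals of Statistics* **39** 3032–3061.

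Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics* **38** 191–200.

Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Annals of Statistics* **46** 1415–1444.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hong, H., Mahajan, A. and Nekipelov, D. (2015). Extremum estimation and numerical derivatives. *Journal of Econometrics* **188** 250–263.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Annals of Statistics* **24** 540–568.

Ionides, E. L. (2005). Maximum smoothed likelihood estimation. *Statistica Sinica* **15** 1003–1014.

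Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61** 387–421.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **57** 351–386.

Kotłowski, W., Koolen, W. M. and Malek, A. (2016). Online isotonic regression. *Proceedings of the 29th Conference on Learning Theory*.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *Journal of the American Statistical Association* **95** 449–465.

Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Mathematical Methods of Statistics* **8** 407–425.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* **1738** 85–277. Springer, Berlin.

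Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal* **63** 2135–2157.

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* **26** 126–133.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* **18** 925–938.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Annals of Statistics* **20** 1768–1802.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
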